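# DNA unzipping with site-dependent forces: the time needed to read a molecule in a few unzippings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the birth and death model of DNA unzipping, in discrete or continuous time, and ask how many jumps are needed to read a molecule of $M$ bases from a fixed number $R$ of unzippings. The force may be any nonnegative function of the site, chosen in advance. The first two bases are given, the last $\lceil\log^2M\rceil$ are not required, and the binding energies satisfy a non-degeneracy condition that holds for the measured values. If all the unzippings use the same force profile, the optimal time for a uniformly random molecule is exponential in $\sqrt M$. If $R\ge2$ different profiles are allowed, the optimal time for reading every molecule is $M^{1+\theta_R+o(1)}$, and we compute $\theta_R$ for each $R$. For a random molecule, two unzippings and the measured energies, we also find the exact exponent of the time, which is about $2.45$. The lower bounds hold for all estimators.

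## 1 Introduction

### 1.1 The physical problem

When the two strands of a DNA molecule are pulled apart, the fork between the open and the closed part moves back and forth. Its motion depends on the binding energies, and so carries information on the sequence. A strong force opens the molecule quickly, but the fork sees each base only a few times. A weak force gives more visits, but the fork gets trapped.

Andreoletti and Diel [3] proposed to improve the prediction by letting the force depend on the site, and by changing it from one unzipping to another. We determine how far these two ideas can go when the whole molecule is to be read.

### 1.2 The model

The molecule is a word $b=(b_1,\dots,b_M)$ on $\{\mathsf A,\mathsf T,\mathsf C,\mathsf G\}$. The pair $x$ has binding energy $g_0(b_x,b_{x+1})$. We always assume that

$$g_0>0,\qquad g_0(\alpha,\cdot)\text{ is injective for each letter }\alpha,\qquad g_0(\mathsf A,\mathsf A)\ne g_0(\mathsf C,\mathsf C).\tag{1}$$

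This holds for the values used in [3, 7], given in Table 1.

| $g_0$ | A | T | C | G |
|---|---|---|---|---|
| A | 1.78 | 1.55 | 2.52 | 2.22 |
| T | 1.06 | 1.78 | 2.28 | 2.54 |
| C | 2.54 | 2.22 | 3.14 | 3.85 |
| G | 2.28 | 2.52 | 3.90 | 3.14 |

*Table 1. Binding energies, in units for which $\beta=1$ at room temperature.*

A *protocol* is a deterministic array of forces $f^l_x$, where $l\le R$ labels the unzipping and $x$ the site. The force enters only through the stretching work $g_1(f^l_x)$, which may take any value in $[0,\infty)$.

Given $b$, the unzippings are $R$ independent walks, started and reflected at $1$ and stopped at $M$. In the *continuous case*, walk $l$ jumps from $x$ to $x+1$ at rate $re^{-\beta g_0(b_x,b_{x+1})}$, and from $x\geq2$ to $x-1$ at rate $re^{-\beta g_1(f^l_x)}$. In the *discrete case* only the jump chain is observed. As in [3], the duration $\tau$ is the total number of jumps of the $R$ walks. All our statements hold in both cases.

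An estimator $\hat b$ is a function of the trajectories and of $b_1,b_2$. We give it these two bases because the jump from site $1$ is forced. The last bond is crossed only once per unzipping, so the end of the molecule cannot be read reliably. We therefore set $h=\lceil\log^2M\rceil$ and, for a time budget $T$, define *success* as the event

$$\mathcal S=\{\hat b_x=b_x\text{ for all }x\le M-h\}\cap\{\tau\le T\}.$$

We write $\mathbb P^b$ for the law given $b$. Unless stated otherwise, $\mathbb P$ is the law when the bases are independent and uniform.

### 1.3 Some earlier results

Baldazzi et al. [6, 7] introduced the inference problem and found that the error at a given site decays exponentially in $R$. Let $\bar p_x$ be the probability of reaching $M$ from $x+1$ without returning to $x$. Andreoletti and Diel [3] studied the posterior error for fixed $M$ and $R\to\infty$, and obtained an almost sure rate governed by $1/\bar p_x$. Their modified forces are designed to increase this rate. They point out that the experiment becomes slower.

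Cocco and Monasson [9] studied speed against accuracy in a related model, and optimized the temperature. They observed that the exponent of the averaged error grows only like the logarithm of the mean sojourn time, because an atypical walk may cross a trap without pausing. Lemma 2.2 below is a rigorous form of this observation for arbitrary forces.

At the critical constant force, barriers of order $\sqrt M$ are classical; see Sinai [15], and Lubensky and Nelson [14] for DNA. Later statistical work on walks in random environment [4, 10, 11] estimates the law of the environment and not its realization. To our knowledge, no earlier result determines the reading time optimized over site-dependent forces.

### 1.4 The point of view of this paper

A base that every walk passes only once cannot be read reliably. To make such passages rare, the force must place a barrier after each site. But the height of a barrier depends on the unknown bases, and this uncertainty accumulates along the molecule. It can be erased by a strong force, which creates a place that the walk passes only once. With one profile there is no way out of this conflict. With several, the walks can take turns.

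Section 2 relates the duration and the probability of error to the quantities $\bar p_x$. It uses the branching process of Kesten, Kozlov and Spitzer [12]. The errors that we exhibit occur at common cut points of the walks; see [13] for cut points of a single walk.

In Section 3 the molecule is random and all the unzippings use the same profile. For fixed $R$, success is asymptotically impossible in time $e^{o(\sqrt M)}$. In time $e^{t\sqrt M}$ we find the optimal probability of failure up to a factor that does not depend on $t$.

In Section 4 the profiles may differ. For each fixed $R\geq2$ we obtain the exact exponent of the time needed to read every molecule. For Table 1, this time is about $M^{4.94}$ with two unzippings and $M^{2.98}$ with three. The optimization resembles the staggering of inventories [1, 5]. We finish with random molecules, where we obtain a lower bound for every $R\ge2$, which is attained for $R=2$ under two inequalities satisfied by Table 1.

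## 2 Number of crossings, blind positions and probability of error

It is convenient to count from the far end. We call the site $M-n$ *position* $n$, and set $N=M-2$ and

$$\omega_n=b_{M-n},\qquad \xi_n=\beta g_0(\omega_n,\omega_{n-1}),\qquad u^l_n=\beta g_1(f^l_{M-n}).$$

Let $S(i,j]$ and $U^l(i,j]$ be the sums of $\xi_n$ and of $u^l_n$ over $i<n\le j$. Put $S_n=S(0,n]$ and

$$V^l_n=S_n-U^l(0,n],\qquad W^l_{k,n}=\sum_{i=k}^ne^{V^l_n-V^l_i},\qquad W^l_n=W^l_{0,n},\qquad \mathcal W=\sum_{l=1}^R\sum_{n=0}^NW^l_n .$$

Thus $W^l_n$ is the value of $1/\bar p_{M-1-n}$ for walk $l$.

The positive constants $c,C$ may change from line to line. In Lemmas 2.1 and 2.2 and in Section 3 they depend only on $\beta g_0$. Elsewhere they may also depend on $R$ and on other fixed parameters, but never on $M$, the molecule or the estimator.

### 2.1 The crossings and the duration

Attach to each walk and each position an infinite list of independent instructions, one of which is read at each visit. An instruction gives a direction and a holding time. Let $\mathcal F_k$ be generated by $\omega_0,\dots,\omega_k$ and by the lists at positions $1,\dots,k$.

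Let $Z^l_n$ be the number of backward (closing) jumps of walk $l$ from position $n$, with $Z^l_0=0$. The walk leaves position $n$ forwards $Z^l_{n-1}+1$ times, and its last departure is forwards. Hence, given $b$, the variable $Z^l_n$ is a sum of $Z^l_{n-1}+1$ independent geometric variables on $\{0,1,\dots\}$ with mean $e^{\xi_n-u^l_n}$. This is the branching process with one immigrant per generation of [12]. Moreover $\tau=\sum_l\sum_{n=0}^N(2Z^l_n+1)$.

**Lemma 2.1.**

*(i) Let $k\le n$. Given $b$ and $\mathcal F_k$, we have $Z^l_n=Z'+Z''$ with independent terms, where $Z'+1$ is geometric on $\{1,2,\dots\}$ with mean $W^l_{k,n}$, and $Z''$ has mean $Z^l_ke^{V^l_n-V^l_k}$. In particular, $\mathbb P^b(Z^l_n+1\le z\mid\mathcal F_k)\le z/W^l_{k,n}$ for $z>0$.*

*(ii) We have $\mathbb E^b\tau\le2\mathcal W$ and $\mathbb P^b(\tau\le T)\le4T/\mathcal W$.*

*Proof.* Let $Z''$ count the descendants of the $Z^l_k$ individuals of generation $k$, and let $Z'$ count those of later immigrants. Then $Z'+1$ is distributed as the number of jumps from position $n+1$ to position $n$ of a walk stopped at position $k$. After each such jump, the walk reaches $k$ without returning with probability $1/W^l_{k,n}$, by the gambler's ruin formula. This gives (i) and the bound on $\mathbb E^b\tau$.

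Give the pair $(l,n)$ the weight $W^l_n$. If $\tau\le T$, the pairs with $Z^l_n+1\le2TW^l_n/\mathcal W$ have total weight at least $\mathcal W/2$. By (i), their expected total weight is at most $2T$. Markov's inequality concludes. ∎

### 2.2 A lower bound for every estimator

We call a position $n\le N-2$ *blind* if $Z^l_n=Z^l_{n+1}=Z^l_{n+2}=0$ for all $l$ and, in the continuous case, all holding times at $n+1$ and $n+2$ are at most $1/r$. Each walk then visits these two positions exactly once.

The *blocks of length $\ell$* are the intervals $[k,k+\ell]\subset[h,N-2]$ with $k\in h+(\ell+2)\mathbb Z$.

**Lemma 2.2.** *For $k\le n\le N-2$,*

$$\mathbb P^b(n\text{ is blind}\mid\mathcal F_k)\ \ge\ c^R\prod_{l=1}^R\frac{\big(1-Z^l_ke^{V^l_n-V^l_k}\big)^+}{W^l_{k,n}}.\tag{2}$$

*Suppose that the bases are independent under $\mathbb P$, and that $\omega_{n+1}$ is uniform for all $n$ in a set $\mathcal N\subset[h,N-2]$. Let $\mathcal B$ be the number of blind positions in $\mathcal N$. Then every estimator satisfies*

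$$\mathbb P(\mathcal S)\le\mathbb E\big[\mathbf 1_{\tau\le T}(1-c^R)^{\mathcal B}\big].\tag{3}$$

*Suppose also that $J$ blocks $[k,k+\ell]$ have the following property. On $\{\max_lZ^l_k\le T\}$, with probability at least $\pi$ given $\mathcal F_k$, either the block contains a blind position of $\mathcal N$ or $\max_lZ^l_{k+\ell}>T$. Then*

$$\mathbb P(\mathcal S)\le\exp(-c^R\pi J).\tag{4}$$

*Proof.* By Lemma 2.1(i) and Markov's inequality for $Z''$, the $l$-th factor in (2) is a lower bound for the conditional probability that $Z^l_n=0$. Since $u\ge0$, an instruction is a forward jump with holding time at most $1/r$ with probability at least $c$. Requiring this of the first instructions at $n+1$ and $n+2$ gives (2).

The letter $\omega_{n+1}$ enters the likelihood only through $\xi_{n+1}$ and $\xi_{n+2}$. If $n$ is blind, they occur in $2R$ factors. These have the form $(1+e^{\xi-u})^{-1}$ in the discrete case, and $e^{-\xi}\exp(-rse^{-\xi})$ with $rs\le1$ in the continuous case. Each lies in $[c,1]$.

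So if $n\in\mathcal N$ is blind, then given the data and all other letters, no value of $\omega_{n+1}$ has probability above $1-c^R$. By averaging, this stays true given the data and any subset of the other letters. The blind positions and $\tau$ are functions of the data, so the chain rule gives (3).

For the $i$-th of the $J$ blocks, let $G_i$ be the union of the event in the statement and of $\{\max_lZ^l_k>T\}$. It belongs to $\mathcal F_{k+\ell+2}$ and has probability at least $\pi$ given $\mathcal F_k$. The variable in (3) is at most $\prod_i(1-c^R\mathbf 1_{G_i})$. Successive conditioning gives (4). ∎

For a uniformly random molecule we always take $\mathcal N=[h,N-2]$.

### 2.3 An estimator

**Lemma 2.3.** *Fix $R$ and $u^*<\infty$. Suppose that for each $(l,n)$, either $u^l_n\le u^*$, or $W^l_n\le2$ for every molecule. Then an estimator based on the numbers of jumps satisfies, uniformly in $b$,*

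$$\mathbb P^b(\hat b_x\ne b_x\text{ for some }x\le M-h)\le h^R\sum_{n=h}^N\prod_{l=1}^R\frac1{W^l_n}+o(1).$$

*Proof.* For $h<n\le N$, take the first $l$ with $u^l_n\le u^*$ and $Z^l_n\ge h$. By Lemma 2.1(i), there is no such $l$ with probability at most $\prod_l(h/W^l_n)$, since the factors with $u^l_n>u^*$ are at least $1$. Estimate $\xi_n$ by the entry of $\beta g_0$ closest to

$$u^l_n+\log\frac{Z^l_n}{Z^l_{n-1}+1}.$$

Fix $(l,n)$ with $u^l_n\le u^*$. Let $\zeta_1,\zeta_2,\dots$ be the geometric variables given by the corresponding list. Their mean $\rho=e^{\xi_n-u^l_n}$ lies in a fixed compact subset of $(0,\infty)$. Put $j_0=\lfloor h/(2\rho)\rfloor$, and let $3\varepsilon$ be the smallest gap between distinct entries of $\beta g_0$. By Chernoff's bound, outside an event of probability $Ce^{-ch}$,

$$\zeta_1+\dots+\zeta_{j_0}<h\qquad\text{and}\qquad\Big|\log\frac{\zeta_1+\dots+\zeta_j}{j\rho}\Big|\le\varepsilon\quad\text{for all }j>j_0.$$

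In that case $Z^l_n\ge h$ implies that the estimate from walk $l$ is correct. The union bound costs $CRMe^{-ch}=o(1)$. Finally, by (1), the letter $\omega_N=b_2$ and the values $\xi_N,\dots,\xi_{h+1}$ determine $\omega_{N-1},\dots,\omega_h$. ∎

## 3 The same force profile for all the unzippings

In this section the molecule is uniformly random. The sequence $(\xi_n)$ is then bounded, stationary and 1-dependent. Put

$$\bar g=\mathbb E\xi_1,\qquad\sigma^2=\operatorname{Var}\xi_1+2\operatorname{Cov}(\xi_1,\xi_2),\qquad\Psi(t)=\mathbb P\Big(\sigma\max_{0\le s\le1}|B_s|\ge t/2\Big),$$

where $B$ is a standard Brownian motion.

We have $\sigma>0$. Indeed, given the letters of even index, the sums $\xi_{2i-1}+\xi_{2i}$ are independent. By (1), such a sum is not constant when $(\omega_{2i},\omega_{2i-2})=(\mathsf A,\mathsf C)$. Hence $\operatorname{Var}S_{2d}\ge cd$.

**Theorem 3.1.** *Assume (1), and consider protocols in which $f^l_x$ does not depend on $l$.*

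*(a) For all $R\ge1$, $M\ge C$ and $T\ge M$, every such protocol and every estimator satisfy*

$$\mathbb P(\mathcal S)\le\exp\Big(-c^R\Big\lfloor\frac{cM}{\log^2T}\Big\rfloor\Big).$$

*(b) Fix $R\geq1$ and $t>0$, and take $T=e^{t\sqrt M}$. Let $\varepsilon_M$ be the infimum of $1-\mathbb P(\mathcal S)$ over these protocols and all estimators. Then*

$$c^R\,\Psi(t)\le\liminf_{M\to\infty}\varepsilon_M\le\limsup_{M\to\infty}\varepsilon_M\le\Psi(t).$$

We drop the index $l$ from $u$, $V$ and $W$. The proof uses three classical results.

- The invariance principle for bounded stationary 1-dependent sequences [8]: the process $(S_{\lfloor sd\rfloor}-\bar gsd)/\sqrt d$, $0\le s\le1$, converges in law to $\sigma B$.
- Anderson's inequality [2]: a centered Gaussian measure gives a symmetric convex set at least as much mass as any of its translates.
- The Berry–Esseen bound for the same sequences [16]: the distribution function of the standardized $S_d$ is within $C/\sqrt d$ of the normal one.

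Deleting the first and last terms of $S(i,i+d]$ makes it independent of the letters outside $(i,i+d)$. The last result therefore gives, for $j,d\ge1$,

$$\sup_z\ \mathbb P\big(|S(i,i+d]-z|\le j\ \big|\ \omega_n,\ n\notin(i,i+d)\big)\le Cj/\sqrt d.\tag{5}$$

### 3.1 No force can flatten the minimum of the potential

To apply (2) we need positions where $W$ is bounded. The next lemma provides them, with a constant that depends neither on the force nor on the length of the interval.

**Lemma 3.2.** *Let $V_*=\min_{0\le n\le\ell}V_n$ and $\Sigma=\sum_{n=0}^\ell e^{-(V_n-V_*)}$. For all $y\ge10$ and $v\in(-\infty,+\infty]$,*

$$\mathbb P(\Sigma>y,\ V_*\le v)\le\frac C{\sqrt y}\sum_{j\ge1}j2^{-j/2}\,\mathbb P(V_*\le v+j).$$

*In particular, $\mathbb P(\Sigma>y)\le C/\sqrt y$.*

*Proof.* Let $D_j$ be the diameter of the set $\{n\in[0,\ell]:V_n\le V_*+j\}$. We claim that for all integers $j,d\geq1$,

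$$\mathbb P(2d\le D_j<4d,\ V_*\le v)\le\frac{Cj}{\sqrt d}\,\mathbb P(V_*\le v+j).\tag{6}$$

For a multiple $i$ of $d$ with $0\le i\le\ell-d$, let $E_i$ be the event that:

- the minimum of $V$ on $[0,i]$ is at most $v+j$ and is first attained in $(i-d,i]$;
- the minimum of $V$ on $[i+d,\ell]$ is first attained in $[i+d,i+4d)$.

On $E_i$ we have $V_*\le v+j$, and the first global minimizer lies in $(i-d,i+4d)$. At most five of these events can hold together, so $\sum_i\mathbb P(E_i)\le5\,\mathbb P(V_*\le v+j)$.

The event $E_i$ depends only on the letters outside $(i,i+d)$. The difference of the two minima equals $S(i,i+d]$ plus a function of those letters. By (5), given $E_i$, this difference lies in $[-j,j]$ with probability at most $Cj/\sqrt d$.

Now suppose that the event in (6) holds. Let $n_-<n_+$ be the extreme points of $\{V\le V_*+j\}$, and let $i$ be the least multiple of $d$ with $i\ge n_-$. Then $i-d<n_-\le i$ and $i+d\le n_+<i+4d$. Both minima belong to $[V_*,V_*+j]$ and are attained only in $[n_-,n_+]$. So $E_i$ holds and the minima differ by at most $j$. Summing over $i$ proves (6).

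Finally, $\Sigma\le\sum_{j\ge1}e^{1-j}(1+D_j)$. Since $\sum_{j\geq1}e^{1-j}(1+2^j)<10$, the inequality $\Sigma>y$ forces $D_j\ge2^jy/10\geq2$ for some $j$. It remains to sum (6) over the powers of two $d>2^jy/40$, and then over $j$. ∎

### 3.2 Proof of Theorem 3.1

*Part (a).* Take blocks of length $\ell=\lceil K\log^2T\rceil$. Given $\mathcal F_k$, each of the following events has probability at least $3/4$, if the constants $K$ and $y$ are large:

- $|V_{k+\ell}-V_k|>2\log T$, by (5);
- the sum $\Sigma$ of the block $[k,k+\ell]$ is at most $y$, by Lemma 3.2 (conditioning on $\omega_k$ multiplies probabilities by at most $4$).

Fix a molecule for which both hold, and suppose that $\max_lZ^l_k\le T$.

If $V_{k+\ell}-V_k>2\log T$, then $W_{k,k+\ell}\ge T^2$. By Lemma 2.1(i), $Z^1_{k+\ell}>T$ with conditional probability at least $1/2$.

Otherwise, let $n$ minimize $V$ on the block. Then $W_{k,n}\le y$ and $Z^l_ke^{V_n-V_k}\le1/T$. By (2), $n$ is blind with conditional probability at least $(c/2y)^R$.

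So (4) applies with $\pi=c^R$ and $J\ge\lfloor cM/\log^2T\rfloor$.

*Lower bound in (b).* Consider any protocol, and define $V_*$ and $\Sigma$ on $[0,N-2]$. Let $v_0=\min_{n\le h}\mathbb EV_n$, so that $|\min_{n\le h}V_n-v_0|\le Ch$ for every molecule. By the pigeonhole principle, there is $v\in[v_0-2M^{1/3},v_0-M^{1/3}]$ with $\mathbb P(v<V_*\le v+h)\le ChM^{-1/3}$. Set

$$E_-=\{V_*\le v\},\qquad E_+=\Big\{\max_{h\le n\le N-2}V_n\ge v+t\sqrt M+3M^{1/3}\Big\}.$$

For a large constant $y$, Lemma 3.2 and the choice of $v$ give

$$\mathbb P(E_-\cap\{\Sigma\le y\})\ge\tfrac12\mathbb P(E_-)-o(1).$$

On this event the minimizer $n$ is larger than $h$ and satisfies $W_n\le y$. By (2) with $k=0$ and by (3),

$$1-\mathbb P(\mathcal S)\ge c^R\,\mathbb P(E_-)-o(1).$$

On $E_+$ we have $\mathcal W\ge T\exp(M^{1/3}-Ch)$. Lemma 2.1(ii) then gives

$$1-\mathbb P(\mathcal S)\ge\mathbb P(E_+)-o(1).$$

Outside $E_-\cup E_+$, there are deterministic numbers $z_n$ such that

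$$\big|(S_n-\bar gn)/\sqrt M-z_n\big|\le t/2+o(1)\qquad\text{for all }h\le n\le N-2.$$

By the invariance principle and Skorokhod's representation, we may replace $(S_n-\bar gn)/\sqrt M$ by $\sigma B_{n/M}$, with a uniform error that tends to $0$ in probability. By Anderson's inequality, the resulting probability is largest when all $z_n$ are $0$. As $\Psi$ is continuous, we obtain $\mathbb P(E_-)+\mathbb P(E_+)\ge\Psi(t)-o(1)$. All the error terms are uniform in the protocol, and the lower bound follows.

*Upper bound in (b).* Let $n_0=\lfloor t\sqrt M/(2\bar g)\rfloor$. Take $u_n=0$ for $n\le n_0$ and $u_n=\bar g$ for $n>n_0$. Then

$$V_n=S_n-\bar gn+\bar g\min(n,n_0).$$

Fix $\varepsilon>0$ and suppose that $\max_{n\le N}|S_n-\bar gn|\le(t/2-\varepsilon)\sqrt M$. For large $M$ we have $0\le V_n\le(t-\varepsilon)\sqrt M$ for all $n$, and $V_n\ge ch$ for $n\ge h$. Hence $\mathcal W=o(T)$, and $W_n\ge e^{ch}$ for $n\ge h$.

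By Lemmas 2.1(ii) and 2.3, $\mathbb P^b(\mathcal S)\to1$ uniformly over these molecules. Their probability tends to $1-\Psi(t-2\varepsilon)$, and we let $\varepsilon\to0$. ∎

Repeating the experiment with the same profile is thus of little help. By part (a), as long as $R=o(\log M)$, a probability of success bounded away from zero requires $T\ge\exp(M^{1/2-o(1)})$.

## 4 Forces depending on the unzipping

From now on $R\ge2$ is fixed, the profiles may differ, and $T=M^{1+\theta}$ with $\theta>0$.

### 4.1 A rotating protocol

The protocol has three parameters: two integers $a,L$ of order $\log M$, and a constant $\gamma>0$. The *age* of walk $l$ at position $n$ is the remainder $s\in[0,RL)$ of $n-lL$ modulo $RL$. With $\xi^*=\beta\max g_0$, set

$$u^l_n=\begin{cases}RL(\xi^*+1)&\text{if }s=0,\\0&\text{if }1\le s\le a,\\\gamma&\text{if }s>a.\end{cases}$$

We call the positions of age $0$ *resets*. At a reset, $W^l_n\le2$ for every molecule. Indeed, let $k$ be the previous reset, or $0$ if there is none. By induction $W^l_k\le2$, and so

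$$W^l_n=\sum_{i=k+1}^ne^{V^l_n-V^l_i}+W^l_ke^{V^l_n-V^l_k}\le1+(RL+1)e^{-RL}\le2 .$$

Lemma 2.3 therefore applies with $u^*=\gamma$.

Between two resets, at most $a$ positions carry zero force. So the same decomposition gives, at a position $n$ of age $s$,

$$W^l_n\le2\sum_{d=0}^{\min(s,n)}e^{S(n-d,n]-\gamma(d-a)^+},\qquad\text{and}\qquad W^l_n\ge e^{S(n-s,n]-\gamma(s-a)^+}\ \text{ if }n\ge RL.\tag{7}$$

### 4.2 Reading every molecule

Let $m$ and $\mu$ be the least and the greatest average of $\beta g_0$ along a cyclic word. By (1), $0<m<\mu$. Removing cycles from a word leaves at most three bonds, so every molecule satisfies

$$m(j-i)-C\le S(i,j]\le\mu(j-i)+C.\tag{8}$$

Repeating an extremal cycle gives a periodic molecule $b^-$ with $S(i,j]\le m(j-i)+C$, and another one, $b^+$, with $S(i,j]\ge\mu(j-i)-C$.

Put $\kappa=m/\mu\in(0,1)$. If $\kappa R\le1$, define

$$\theta_R=\frac{2(1-\kappa)}{\kappa(R-1)}.$$

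If $\kappa R>1$, define $\theta_R$ as the unique positive solution of

$$\sum_{p=1}^{R-1}\min\Big(p,\frac1{\theta_R}\Big)=\kappa\binom R2.\tag{9}$$

**Theorem 4.1.** *Assume (1), fix $R\ge2$, and let $T=M^{1+\theta}$.*

*(a) If $\theta>\theta_R$, there are protocols and estimators with $\min_b\mathbb P^b(\mathcal S)\to1$.*

*(b) If $\theta<\theta_R$, all protocols and estimators satisfy $\min_b\mathbb P^b(\mathcal S)\to0$.*

For (b), the molecule $b^+$ compels the forces to be large on average. The next lemma shows that on $b^-$ the barriers of the $R$ walks must then have a small total height somewhere. Its first case is a version of the classical lower bound on the peak stock in inventory staggering [5].

**Lemma 4.2.** *For every $\varepsilon>0$ there is $K$ with the following property. Let $H\ge K$, and suppose that $U^l(i,j]\ge\mu(j-i)-H$ for all $l$ and all $0\le i\le j\le\ell$. Put*

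$$w^l_n=\max_{0\le i\le n}\{m(n-i)-U^l(i,n]\}.$$

*Then every subinterval of $[0,\ell]$ of length at least $KH$ contains an $n$ with $\sum_lw^l_n\le(1/\theta_R+\varepsilon)H$.*

*Proof.* We have $w^l_0=0$ and $w^l_n=(w^l_{n-1}+m-u^l_n)^+$. If $n-A$ is the last zero of $w^l$ in $[0,n]$, then the hypothesis and $u\geq0$ give

$$0\le w^l_n=mA-U^l(n-A,n]\le mA-(\mu A-H)^+.\tag{10}$$

In particular $A\le H/(\mu-m)$.

Let $n$ increase, and keep a *mark* $x_l$ at the last zero of each $w^l$. When $w^l_n=0$, the mark $x_l$ *moves* to $n$. Simultaneous moves are performed one after another. At every stage, the numbers $A_l=n-x_l$ satisfy

$$A_l\le D:=\frac H{\mu-m}+1,\qquad w^l_n\le mA_l-(\mu A_l-H)^++\mu .$$

For a mark whose move is pending, these follow from $w^l_n=0$ and from (10) at $n-1$.

Suppose that the conclusion fails on an interval $I$ of length at least $KH$. If $K$ is large, then after every move made in $I$,

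$$\sum_l\big[mA_l-(\mu A_l-H)^+\big]\ge(1/\theta_R+\varepsilon/2)H.\tag{11}$$

In each case we find a bounded function of the marks that increases too much. The constants below do not depend on $K$ or $H$.

*The case $\kappa R\le1$.* Here $1/(m\theta_R)=(R-1)/(2(\mu-m))$. So (11) gives $2\sum_lA_l-(R-1)D\ge cH$ for large $H$. Let

$$Q=\sum_{l<l'}(x_l-x_{l'})^2\in[0,R^2D^2].$$

A move of length $A\le D$ changes $Q$ by $A\big(2\sum_lA_l-(R-1)A\big)$, where the $A_l$ are taken after the move. This is at least $cHA$. The moves made in $I$ have total length at least $KH-2D$, which is impossible for large $K$.

*The case $\kappa R>1$.* Put $y=1/\theta_R$. Define $\nu(p)=\kappa p-\min(p,y)$ for $0\le p<R$, and $\nu(R)=0$. By (9), $\sum_p\nu(p)=0$. Moreover, $\nu(p)\le0$ for $p\le y/\kappa$, and $\nu(p)\ge0$ for $p>y/\kappa$. For $i\in\mathbb Z$ let $p(i)=\#\{l:x_l<i\}$, and set

$$\Delta=\sum_i\nu(p(i)),\qquad\Pi=-\sum_i\ \sum_{j=0}^{p(i)}\nu(j).$$

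Only the indices with $\min_lx_l<i\le\max_lx_l$ contribute, so $|\Pi|\le R^2D$.

Just after a move at $n$, we have $p(i)<R$ exactly when $i\le n$, and $\sum_lA_l=\sum_{i\le n}p(i)$. Order the $A_l$ as $A_{(1)}\ge\dots\ge A_{(R)}$, and let $\alpha_j=\min(j,y)-\min(j-1,y)\in[0,1]$. Then

$$\sum_l(\mu A_l-H)^+\ge\sum_j\alpha_j(\mu A_{(j)}-H)\ge\mu\sum_{i\le n}\min(p(i),y)-yH.$$

The left side of (11) is therefore at most $yH+\mu\Delta$. Hence $\Delta\ge\varepsilon H/(2\mu)$ after every move in $I$.

Now consider the next move, say of $x_l$ to $n'$. It lowers $p(i)$ by one for $x_l<i\le n'$. Since $\nu(R)=0$, it changes $\Pi$ by

$$\sum_{i>x_l}\nu(p(i)),$$

with $p$ taken before the move. This is a tail of the sum $\Delta$, and it is nonnegative. Indeed, if no omitted term is positive, the tail is at least $\Delta$. If some omitted term is positive, then all retained terms are nonnegative, because $p(i)$ is nondecreasing.

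When $x_l$ is a smallest mark, the tail equals $\Delta$. Such a move occurs in every interval of length $2D$, since $\min_lx_l\ge n-D$ at all times. So after the first move in $I$, the function $\Pi$ never decreases, and it gains at least $\varepsilon H/(2\mu)$ in every interval of length $2D$. For large $K$ this contradicts $|\Pi|\le R^2D$. ∎

*Proof of Theorem 4.1(a).* Let $F(x)=\kappa x-(x-1)^+$. We first find $\delta>0$ such that

$$\sum_{j=0}^{R-1}F(j\delta)=\frac1{\theta_R}\qquad\text{and}\qquad F(R\delta)\ge0.\tag{12}$$

If $\kappa R\le1$, take $\delta=1/(R(1-\kappa))$. Then $(R-1)\delta\le1$ and $F(R\delta)=0$, which gives (12).

If $\kappa R>1$, put $y=1/\theta_R\in(0,R-1)$, $q=\lceil y\rceil$ and $\delta=1/(R-q)$. Equation (9) reads $\kappa\binom R2=\binom q2+(R-q)y$. The sum in (12) is therefore $\delta\big(\kappa\binom R2-\binom q2\big)=y$. Next, $F(R\delta)=\delta(\kappa R-q)$. This is positive for $q=1$. For $q\ge2$ it is also positive, because $y>q-1$ gives

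$$\kappa R(R-1)>(q-1)(2R-q)=q(R-1)+(q-2)(R-q)\ge q(R-1).$$

The function $x\mapsto\sum_{j=0}^{R-1}F(x+j\delta)$ is concave. By (12) it is at least $1/\theta_R$ at both ends of $[0,\delta]$, hence on the whole interval.

Choose $\theta_R<\theta'<\theta$. Use the rotating protocol with $\gamma=\mu$, $a=\lceil\theta'\log M/\mu\rceil$ and $L=\lfloor\delta a\rfloor$. By (7) and (8), $W^l_n\le Cae^{\mu a}$ for every molecule, so $\mathcal W=o(T)$.

At a position $n\ge h$, the ages of the walks are $s,s+L,\dots,s+(R-1)L$ for some $0\le s<L$. Using (7), (8) and the fact that $F$ is Lipschitz, we get

$$\sum_l\log W^l_n\ge\mu a\sum_{j=0}^{R-1}F\Big(\frac sa+j\delta\Big)-C\ge\frac{\theta'}{\theta_R}\log M-C.$$

As $\theta'/\theta_R>1$, Lemmas 2.1(ii) and 2.3 give the result. ∎

*Proof of Theorem 4.1(b).* Choose $\theta<\theta'<\theta_R$ and $\varepsilon>0$ such that $(1/\theta_R+\varepsilon)\theta'=1-\eta$ with $\eta>0$. Let $H=\theta'\log M$. Call a block of length $h$ *good* if $U^l(i,j]\ge\mu(j-i)-H$ for all $l$ and all $i\le j$ in the block, and *bad* otherwise.

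Suppose that at least half of the blocks are bad. For the molecule $b^+$, each bad block contains a position $j$ with $W^l_j\ge ce^H$ for some $l$. Thus $\mathcal W\ge cM^{1+\theta'}/h$, and Lemma 2.1(ii) gives $\mathbb P^{b^+}(\mathcal S)\le ChM^{\theta-\theta'}$.

Suppose instead that at least half are good. Apply Lemma 4.2 to each good block $[k,k+h]$, with its origin at $k$. For large $M$ it provides a position $n$ in the second half of the block. Let $\mathcal N$ be the set of these positions.

Let $\mathbb P$ now be the law obtained from $b^-$ by replacing the letters $\omega_{n+1}$, $n\in\mathcal N$, with independent uniform ones. In each good block the letters $\omega_k,\dots,\omega_n$ are unchanged. Therefore

$$\prod_lW^l_{k,n}\le Ch^RM^{1-\eta},\qquad V^l_n-V^l_k\le H+C-(\mu-m)h/2\le-\log(2T).$$

By (2), inequality (4) applies with $\pi=ch^{-R}M^{\eta-1}$ and $J\ge cM/h$. Hence

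$$\min_b\mathbb P^b(\mathcal S)\le\mathbb P(\mathcal S)\le\exp(-cM^\eta/h^{R+1}).\qquad∎$$

### 4.3 Reading a random molecule

We return to independent uniform bases. Let $\Lambda(s)$ be the logarithm of the Perron eigenvalue of the $4\times4$ matrix $\big(\frac14e^{s\beta g_0(\alpha,\alpha')}\big)$. By the Perron–Frobenius theorem, for each fixed $s$,

$$ce^{d\Lambda(s)}\le\mathbb E\big[e^{sS(i,i+d]}\mid\mathcal F_i\big]\le Ce^{d\Lambda(s)}.\tag{13}$$

Put $\lambda=\Lambda(1)$ and $\psi_j=-\Lambda(-j)$. By (8) and Jensen's inequality, $0<\psi_j\le j\bar g\le j\lambda$.

**Theorem 4.3.** *Assume (1), fix $R\ge2$, and let $T=M^{1+\theta}$.*

*(a) If $\theta<\lambda/\max(\psi_{R-1},\log4)$, all protocols and estimators satisfy $\mathbb P(\mathcal S)\to0$.*

*(b) If $R=2$, $\psi_2\ge\lambda$ and $\theta>\lambda/\psi_1$, there are protocols and estimators with $\mathbb P(\mathcal S)\to1$.*

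*In particular, if $\psi_1\ge\log4$ and $\psi_2\ge\lambda$, the threshold for two unzippings is exactly $\theta=\lambda/\psi_1$.*

*Proof of (b).* Choose $\lambda/\psi_1<\theta'<\theta$. Use the rotating protocol with $\gamma=\lambda$ and $L=a=\lceil\theta'\log M/\lambda\rceil$. By (7) and (13), $\mathbb EW^l_n\le Cae^{\lambda a}$, so $\mathbb E\tau=o(T)$.

At a position $n\ge h$, the two ages are $s$ and $s+a$ for some $0\le s<a$. Hence

$$\mathbb E\frac1{W^1_nW^2_n}\le e^{\lambda s}\,\mathbb Ee^{-S(n-s-a,n-s]-2S(n-s,n]}\le Ce^{-a\psi_1-s(\psi_2-\lambda)}\le CM^{-\theta'\psi_1/\lambda}.$$

As $\theta'\psi_1/\lambda>1$, Lemma 2.3 concludes. ∎

*Proof of (a).* Write $\psi=\psi_{R-1}$. Choose $\theta<\theta'<\lambda/\max(\psi,\log4)$, and let $a=\lceil\theta'\log M/\lambda\rceil$. For some $\eta\in(0,1)$,

$$\max(4^a,e^{\psi a})\le CM^{1-\eta}.\tag{14}$$

A block of length $h$ is now called *good* if $U^l(i,j]\ge\bar g(j-i-a)$ for all $l$ and all $i\le j$ in the block.

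*First case: at least half of the blocks are bad.* We have $0\le S_a\le Ca$ and $\mathbb Ee^{S_a}\ge ce^{\lambda a}$. So there is an integer $z$ such that

$$q:=\mathbb P(S_a\ge z)\ge ce^{\lambda a-z}/a.$$

This event involves $a+1$ letters and is not empty, so also $q\ge4^{-a-1}$.

In each bad block choose $l,i,j$ that violate the definition. Since $u\geq0$, necessarily $j-i>a$. Consider the event

$$\{S(i,i+a]\ge z\}\cap\{S(i+a+1,j]\ge\bar g(j-i-a-1)\}.$$

Its two parts are independent. Moreover $\inf_d\mathbb P(S_d\ge\bar gd)>0$, since each term is positive and the limit is $1/2$. So the event has probability at least $cq$, and on it $W^l_j\ge e^{z-\bar g}$.

These events are independent for different blocks, and $qM/h\to\infty$ by (14). With probability tending to one, at least $cqM/h$ of them occur. In that case

$$\mathcal W\ge cqe^zM/h\ge cM^{1+\theta'}/(ah).$$

Lemma 2.1(ii) gives $\mathbb P(\tau\le T)\to0$.

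*Second case: at least half of the blocks are good.* Fix a good block $[k,k+h]$. We look for a position where the first walk has almost no barrier, and where the barriers of the other walks come from only $a$ bases.

Let $\varepsilon=\eta/(8R)$ and $\delta=K\log M/h$, where $K$ is a large constant. Define

$$\bar V^l_i=(\bar g-\delta)(i-k)-U^l(k,i].$$

Since the block is good,

$$\bar V^l_j-\bar V^l_i\le\bar ga-\delta(j-i)\qquad(k\le i\le j\le k+h).\tag{15}$$

Let $n$ minimize $\bar V^1$ on the block. It is deterministic. For large $K$, inequality (15) with $j=k+h$ shows that $n>k+h/2$. Put $Y=S(n-a,n]$ and

$$E_1=\big\{|S(k,i]-(\bar g-\delta)(i-k)|\le\varepsilon\log M\text{ for all }k\le i\le n-a\big\},$$

$$E_2=\big\{S(i,n]\le\bar g(n-i)+\varepsilon\log M\text{ for all }n-a\le i\le n\big\}.$$

We have $\sqrt h\sim\log M$, and Brownian motion stays in any given tube around a straight line from the origin with positive probability. Conditioning on $\mathcal F_k$ affects only the term $\xi_{k+1}$. So the invariance principle gives $\mathbb P(E_1\mid\mathcal F_k)\ge c$ for large $M$.

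Next, a union bound over $d=n-i$, together with (13) and $\psi\le(R-1)\bar g$, gives

$$\mathbb E\big[e^{-(R-1)Y}\mathbf 1_{E_2^c}\mid\mathcal F_{n-a}\big]\le\sum_{d=1}^aCe^{-\psi(a-d)}e^{-(R-1)\bar gd}M^{-\varepsilon}\le CaM^{-\varepsilon}e^{-\psi a}.$$

This is negligible compared with the lower bound in (13). As $E_1\in\mathcal F_{n-a}$, it follows that

$$\mathbb E\big[e^{-(R-1)Y}\mathbf 1_{E_1\cap E_2}\mid\mathcal F_k\big]\ge ce^{-\psi a}.\tag{16}$$

Suppose that $E_1\cap E_2$ holds. Since $\delta a$ is bounded, for all $l$ and all $k\le i\le n$,

$$V^l_n-V^l_i\le\bar V^l_n-\bar V^l_i+4\varepsilon\log M.$$

By the choice of $n$, this gives $W^1_{k,n}\le2hM^{4\varepsilon}$. By (15), it also gives $V^l_n-V^l_k\le-\log(2T)$ for all $l$, provided that $K$ is large.

For the other walks we have $V^l_n-V^l_i\le Y+2\varepsilon\log M$. If $i\ge n-a$, this holds because $\xi>0$ and $u\ge0$. If $i<n-a$, it holds because, on $E_1$ and in a good block,

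$$S(i,n-a]\le\bar g(n-a-i)+2\varepsilon\log M\le U^l(i,n]+2\varepsilon\log M.$$

Thus $\prod_lW^l_{k,n}\le Ch^RM^{4R\varepsilon}e^{(R-1)Y}$. Combining (2), (16) and (14), we obtain on $\{\max_lZ^l_k\le T\}$

$$\mathbb P(n\text{ is blind}\mid\mathcal F_k)\ge ch^{-R}M^{-1+\eta/2}.$$

There are at least $cM/h$ good blocks, so (4) gives $\mathbb P(\mathcal S)\to0$. ∎

### 4.4 Discussion for the measured energies

For Table 1 the extremal molecules are $\mathsf{TATA}\cdots$ and $\mathsf{GCGC}\cdots$, so $\kappa=1.305/3.875$, whatever the value of $\beta$. Theorem 4.1 gives the following exponents for the time needed to read every molecule.

| $R$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $1+\theta_R$ | 4.94 | 2.98 | 2.48 | 2.19 | 1.99 | 1.57 |

Six unzippings are thus necessary and sufficient for a time exponent below $2$. For a general table, (9) gives $R\theta_R\to1/(1-\sqrt{1-\kappa})$ as $R\to\infty$.

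Now take $\beta=1$. The largest row sums of the matrices $(e^{-g_0})$, $(e^{-2g_0})$ and $(e^{g_0})$ are less than $0.70$, $0.166$ and $95$. These numbers bound the Perron eigenvalues. Since $0.70<1$ and $0.166\times95<16$, we have $\psi_1\ge\log4$ and $\psi_2\ge\lambda$, so Theorem 4.3 is sharp for $R=2$.

Numerically, $\lambda\approx2.975$ and $\psi_1\approx2.046$. Two unzippings of a random molecule therefore need a time exponential in $\sqrt M$ if they share their force profile, and a time of about $M^{2.45}$ if their profiles are chosen optimally.

Three questions remain open.

- For a random molecule and $R\ge3$, Theorems 4.1(a) and 4.3(a) place the threshold between two quantities of order $1/R$, but we do not know its exact value.
- The rotating protocols use a stretching work of order $\log M$ at the resets. If the force is bounded, our lower bounds still hold but need not be attained.
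- None of the lower bounds covers forces that are chosen from the data already observed.
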